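# A Sharp Rank Threshold for the Identifiability of Degenerate Gaussian Mixtures With Piecewise Affine Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variables drawn from a full-rank Gaussian mixture can be recovered, up to an affine map, from an injective piecewise affine transformation of them. For components with singular covariances, the existing affine guarantee needs all supports to share a point and a basis. We determine how far that assumption can be relaxed. Under a mild asymmetry condition, identifiability is equivalent to a single equality of dimensions, which depends only on the supports. We then evaluate this equality for generic mixtures with arbitrary ranks. In particular, a generic mixture of $J\ge3$ components of rank $k$ in $\mathbb R^n$ is identifiable if and only if
$$J(2k+1-n)\ \ge\ n+1 .$$
Below the threshold we construct piecewise affine homeomorphisms showing that even the latent distribution is not identifiable. Above it, the guarantee holds for encoders of any output dimension.

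## 1 INTRODUCTION

Causal representation learning asks when dependent latent variables $Z$ can be recovered from observations $X=f(Z)$. One approach that needs no side information is to assume that $Z$ is a Gaussian mixture and $f$ is piecewise affine. With full-rank components and injective continuous $f$, this determines $Z$ up to an affine transformation (Kivva et al., 2022).

Xu, Lachapelle and Magliacane (2026) extend this model to potentially degenerate Gaussian mixture models (pdGMMs), whose components may lie on low-dimensional flats. They first show that a learned representation is affine on each flat. To combine these maps into one, they assume that the flats pass through a common point and are spanned by subsets of a common basis. They also give an example, three concurrent lines in the plane, in which the maps cannot be combined.

The common basis assumption suits masked variables, but it excludes most low-rank mixtures. Indeed, $J$ generic flats of dimension $k$ have a common point only if $k\ge n(1-1/J)$, a requirement that becomes stronger as components are added. We show that, for $J\ge3$, the true requirement becomes weaker: the critical rank is about $\frac n2(1+1/J)$. Our contributions are as follows.

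- We give a necessary and sufficient condition for affine identifiability, for any arrangement of supports and under a mild asymmetry condition (Thm. 3.2). Whenever it fails, the same observations are explained by affinely inequivalent latent distributions.
- We deduce a lower bound that no choice of parameters can avoid: some two supports must affinely span all the others (Cor. 3.3). This is a restriction even under the common basis assumption (Example 4.1).
- We settle the generic case for every list of ranks. Identifiability is equivalent to two counting inequalities, and a closed formula measures the ambiguity when they fail (Thm. 3.4, Cor. 3.5).

## 2 PROBLEM SETTING AND BACKGROUND

A map between Euclidean spaces is *continuous piecewise affine* (CPA) if it is affine on each of finitely many closed polyhedra covering its domain. Such maps are Lipschitz. The latent vector $Z\in\mathbb R^n$ follows a pdGMM
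$$P=\sum_{j=1}^J\lambda_j\,\mathcal N(\mu_j,\Sigma_j),\qquad \lambda_j>0,\quad \Sigma_j\succeq0 .$$
Component $j$ is supported on the flat $\mathcal Z_j=\mu_j+\operatorname{col}(\Sigma_j)$, of dimension $k_j$. We order the components so that $k_1\ge\dots\ge k_J$, and write $\mathcal Z=\bigcup_j\mathcal Z_j$.

We observe $X=f(Z)$, where $f:\mathbb R^n\to\mathbb R^d$ is CPA and has a CPA left inverse $f^-$. Thus the true representation is among those that can be learned. The positive half of our generic result does not need the left inverse (App. C).

**Definition 2.1.** A CPA encoder $g:\mathbb R^d\to\mathbb R^m$, with $m$ arbitrary, is *admissible* if $g(X)$ follows a pdGMM and some CPA decoder $\hat f$ satisfies $\hat f(g(X))=X$ almost surely. We call $Z$ *identifiable up to an affine transformation (AT)* if every admissible encoder satisfies $g(X)=A(Z)$ almost surely, for an affine map $A$ that is injective on the affine hull $\operatorname{aff}\mathcal Z$.

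For $m=n$, this is the same as requiring an invertible affine map, as in Xu et al. (2026). Our counterexamples all have $m=n$ and are of the following restricted kind.

**Definition 2.2.** A *deformation* of $P$ is a CPA homeomorphism $h$ of $\mathbb R^n$ that is affine on every $\mathcal Z_j$.

The pushforward $h_\#P$ under a deformation is a pdGMM, and $h^{-1}$ is CPA. So the models $(P,f)$ and $(h_\#P,f\circ h^{-1})$ generate the same observations, and $h\circ f^-$ is an admissible encoder. We call two laws *affinely equivalent* if an invertible affine map carries one to the other.

## 3 THE LIMITS OF IDENTIFIABILITY FOR PDGMMS

We first treat a fixed mixture and then a generic one. Full proofs are in App. B.

### 3.1 An exact criterion

Lift each support to the linear space
$$V_j=\operatorname{span}\{(z,1):z\in\mathcal Z_j\}\subseteq\mathbb R^{n+1}.$$
Linear functionals on $V_j$ correspond to affine functions on $\mathcal Z_j$. Consider the space of compatible families
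$$H=H(V_1,\dots,V_J)=\Big\{(\ell_j)\in\bigoplus_j V_j^*:\ \ell_i=\ell_j\text{ on }V_i\cap V_j\text{ for all }i,j\Big\}.$$
We also view $\ell\in H$ as the function on $\mathcal Z$ equal to $\ell_j(z,1)$ on $\mathcal Z_j$. With $E=\sum_jV_j$, restriction embeds $E^*$ in $H$. Therefore
$$\max_{i,j}\dim(V_i+V_j)\ \le\ \dim E\ \le\ \dim H. \tag{1}$$
We define the *defect* as
$$D=\dim H-\max_{i,j}\dim(V_i+V_j).$$

One symmetry must be excluded, because it can allow halves of two supports to be exchanged. For a support $F$, let $P_F=\sum_{j:\mathcal Z_j=F}\lambda_j\mathcal N(\mu_j,\Sigma_j)$.

**Assumption 3.1 (No mirror pair).** There are no two distinct supports $F,G$ of the same dimension $k\ge1$ such that $\dim(F\cap G)=k-1$ and some affine bijection $F\to G$ fixes $F\cap G$ pointwise and carries $P_F$ to $P_G$.

This holds whenever the masses of the measures $P_F$ are distinct. It also follows from the genericity assumption of Xu et al. (2026), as we check in App. C.

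**Theorem 3.2 (Criterion for identifiability up to AT).**

(a) If $D=0$ and Ass. 3.1 holds, then $Z$ is identifiable up to AT.

(b) If $D>0$, there is a deformation $h$ such that $h_\#P$ is not affinely equivalent to $P$. In particular, $Z$ is not identifiable up to AT.

(c) If $\operatorname{aff}\mathcal Z=\mathbb R^n$ and $\dim H>n+1$, then deformations produce uncountably many laws, no two of which are affinely equivalent.

The proof is in App. B.1. Each inequality in (1) accounts for one kind of failure. If the second is strict, the supports can be bent relative to each other along their intersections. If the first is strict, they can be projected injectively into a smaller flat. We show that both motions extend to homeomorphisms of the whole latent space.

**Corollary 3.3 (Rank barrier).** Let $J\ge2$ and $\operatorname{aff}\mathcal Z=\mathbb R^n$. If $Z$ is identifiable up to AT, then some two supports affinely span $\mathbb R^n$. Hence $k_1+k_2\ge n-1$, and $k_1+k_2\ge n$ if all supports share a point.

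This bound holds for every number of components and every choice of weights, means and covariances.

### 3.2 The threshold for generic mixtures

Fix the ranks and write $\Sigma_j=A_jA_j^\top$ with $A_j\in\mathbb R^{n\times k_j}$. We consider two models.

- In the *general model*, the parameters are $(\lambda_j,A_j,\mu_j)_j$. We set $N=n+1$ and $r_j=k_j+1$.
- In the *subspace model*, all $k_j\ge1$ and the supports contain the origin. The parameters are $(\lambda_j,A_j)_j$, and the means $\mu_j\in\operatorname{col}(A_j)$ are arbitrary. We set $N=n$ and $r_j=k_j$.

"Almost every" refers to Lebesgue measure on the parameters, with $\lambda$ in the simplex. Write $t_+=\max(t,0)$ and
$$s_{ij}=(r_i+r_j-N)_+,\qquad b_j=r_j-\sum_{i\ne j}s_{ij}.$$

**Theorem 3.4 (Generic identifiability).** Let $J\ge3$. In either model, for almost every parameter, $Z$ is identifiable up to AT if and only if
$$\sum_{i<j}s_{ij}\ \ge\ \sum_jr_j-N\qquad\text{and}\qquad\sum_{i<J}s_{iJ}\ \ge\ r_J. \tag{2}$$
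Moreover, for almost every parameter,
$$D=\max\Big\{\sum_jr_j-\sum_{i<j}s_{ij}-\min(N,r_1+r_2),\ \ \sum_{j\ge3}(b_j)_+\Big\}. \tag{3}$$

The first inequality in (2) compares the number of compatibility equations with the number of unknowns. The second asks that the smallest support be spanned by its intersections with the others.

The difficulty is sufficiency, since the compatibility equations can be dependent. We reverse the construction: we choose independent equations first, and read an arrangement off their solution space. If no subfamily has too many equations, this proves (3) directly. Otherwise, the largest few supports form a subfamily that cannot be bent, and we attach the remaining supports to it. The proof is in App. B.2.

**Corollary 3.5 (Equal ranks).** Let $J\ge3$ and let all ranks equal $k$. For almost every parameter, $Z$ is identifiable up to AT if and only if
$$J(2k+1-n)\ge n+1\ \ \text{(general model)},\qquad J(2k-n)\ge n\ \ \text{(subspace model)}.$$
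If $s=2r_1-N\ge0$, the defect is $\frac12(J-2)(N-Js)_+$.

## 4 EXAMPLES

**Size of the improvement.** The table gives the smallest possible common rank for generic mixtures in the general model with $n=100$.

| Number of components $J$ | 3 | 5 | 10 | 20 | 50 | 101 |
|---|---|---|---|---|---|---|
| For a common point, as needed by Xu et al. (2026) | 67 | 80 | 90 | 95 | 98 | 100 |
| For identifiability (Cor. 3.5) | 67 | 60 | 55 | 53 | 51 | 50 |

**A gap in the number of components.** One or two supports always have $D=0$. For even $n$ and $k=n/2$, a generic mixture in the general model is therefore identifiable for $J\le2$, not identifiable for $3\le J\le n$, and identifiable again for $J\ge n+1$.

**Both inequalities are needed.** Four generic planes in $\mathbb R^4$ satisfy only the second inequality in (2). Four generic lines and a point in $\mathbb R^2$ satisfy only the first.

**Example 4.1 (A common basis does not give invertibility).** Let $P=\frac13\sum_{j=1}^3\mathcal N(je_j,e_je_j^\top)$ on the coordinate axes of $\mathbb R^3$. This mixture satisfies the genericity and common basis assumptions of Xu et al. (2026). The map
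$$\pi(z)=(z_1+z_3,\ z_2+z_3,\ 0)$$
sends the axes to three coplanar lines. It loses no information, since on $\mathcal Z$ it is undone by
$$y\mapsto y+\operatorname{median}(y_1,y_2,0)\,(-1,-1,1).$$
The proof of Thm. 3.2(b) extends $\pi|_{\mathcal Z}$ to a deformation. The resulting representation is affine on $\mathcal Z$, as Xu et al. prove, but it is not an *invertible* affine function of $Z$. Their result on permutation and scaling is not contradicted, because $\pi$ violates their sparsity constraint.

## 5 RELATED WORK

The closest work is Xu et al. (2026), from which we take the model and the plan of passing from componentwise to global affine maps. Lemma B.1 is a variant of their componentwise theorem, proved here in the form we need. Its use of analytic continuation goes back to Kivva et al. (2022). Xu et al. leave overparameterized latent dimension open, and our positive results cover it for AT. Wu (2026) relaxes continuity and injectivity of the mixing function, but assumes positive definite covariances.

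The space $H$ is an analogue of the kernel used to test affine rigidity of hypergraphs (Zha and Zhang, 2009; Gortler et al., 2013) and liftings in scene analysis (Whiteley, 1989). Bending a configuration by an extra kernel vector is an idea from that literature.

Lemma B.3 adapts the realization method of Whiteley (1989) and Streinu and Theran (2011) to unequal dimensions. For equal ranks, the bound $J\ge N/(2r-N)$ is Szegő's bound on the order of a tight multigraph (see Lee and Streinu, 2008, Lemma 1). The linear-algebraic core of the equal-rank threshold can also be obtained by combining these two sources. What we add is the equivalence with identifiability, the counterexamples at the level of distributions, and the formula for arbitrary ranks. Carlini et al. (2009) study a different invariant of generic unions of flats, the quadrics containing them, and also use the elementary fact in Lemma B.4.

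## 6 CONCLUSIONS AND LIMITATIONS

Affine identifiability of a pdGMM without mirror pairs is decided by the geometry of its supports. For generic supports of equal rank, enough components bring the required rank down to about $n/2$. No arrangement spanning $\mathbb R^n$ is identifiable with all ranks below $(n-1)/2$, so that range needs a further constraint such as sparsity.

Our results concern exact distributions and maps with finitely many pieces, and give no finite-sample rates. We also do not classify the mixtures that have both $D=0$ and a mirror pair.

## References

- E. Carlini, M. V. Catalisano and A. V. Geramita (2009). Subspace arrangements, configurations of linear spaces and the quadrics containing them. arXiv:0909.3802.
- S. J. Gortler, C. Gotsman, L. Liu and D. P. Thurston (2013). On affine rigidity. *Journal of Computational Geometry*. arXiv:1011.5553.
- B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.
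- A. Lee and I. Streinu (2008). Pebble game algorithms and sparse graphs. *Discrete Mathematics* 308, 1425–1437.
- E. J. McShane (1934). Extension of range of functions. *Bulletin of the AMS* 40, 837–842.
- I. Streinu and L. Theran (2011). Natural realizations of sparsity matroids. *Ars Mathematica Contemporanea* 4, 141–151.
- W. Whiteley (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry* 4.
- P. Wu (2026). Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182.
- D. Xu, S. Lachapelle and S. Magliacane (2026). Identifiability of potentially degenerate Gaussian mixture models with piecewise affine mixing. *AISTATS*. arXiv:2604.13218.
- S. J. Yakowitz and J. D. Spragins (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics* 39, 209–214.
- H. Zha and Z. Zhang (2009). Spectral properties of the alignment matrices in manifold learning. *SIAM Review* 51.

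---

# Supplementary Materials

## A Notation

| Symbol | Meaning |
|---|---|
| $\mathcal Z_j$, $V_j$ | Support of component $j$, and its lift |
| $P_F$ | Part of $P$ whose components have support exactly $F$ |
| $H$, $D$ | Compatible families of functionals, and the defect |
| $[p]$ | $\{1,\dots,p\}$ |
| $r(S)$ | $\sum_{j\in S}r_j$ |
| $s(S)$ | Sum of $s_{ij}$ over the pairs $i<j$ in $S$ |

## B Proofs

### B.1 The exact criterion

We first reduce to maps that are affine on each support. Note that $P_F$ has a positive real-analytic density on $F$, and that $\mathcal Z$ is the support of $P$.

**Lemma B.1.** Let $h:\mathbb R^n\to\mathbb R^m$ be CPA and injective on $\mathcal Z$, and suppose $P'=h_\#P$ is a pdGMM. Under Ass. 3.1, $h$ is affine on every $\mathcal Z_j$.

*Proof.* Cut each support $F$ by finitely many hyperplanes of $F$ into closed cells of full dimension on which $h$ is affine. For a cell $\sigma$ of $F$, let $T_\sigma:F\to\mathbb R^m$ be the affine map equal to $h$ on $\sigma$. It is injective. Fix $\sigma$, and put $F'=T_\sigma(F)$ and $k=\dim F$.

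*Step 1: $F'$ is a support of $P'$, and $(T_\sigma)_\#P_F=P'_{F'}$.* Choose a nonempty set $U\subseteq\sigma$, open in $F$, with two properties:

- $U$ misses every support of $P$ that does not contain $F$;
- $T_\sigma(U)$ misses every support of $P'$ that does not contain $F'$.

This only requires avoiding finitely many proper subflats of $F$. A Gaussian whose support strictly contains a flat gives that flat mass zero. By injectivity, every Borel set $U_0\subseteq U$ therefore satisfies
$$P_F(U_0)=P(U_0)=P'(T_\sigma U_0)=P'_{F'}(T_\sigma U_0),$$
where $P'_{F'}=0$ if $F'$ is not a support. Since $P_F(U)>0$, it is a support. The two analytic densities agree on an open set, and hence everywhere.

*Step 2: $F'$ is covered by the sets $T_\rho(\rho)$, where $\rho$ runs over the cells of supports $G$ with $T_\rho(G)=F'$.* Let $K$ be the union of these polyhedra, which is closed. Let $L$ be the union of all flats $T_\rho(G)$ of dimension less than $k$. In the decomposition
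$$P'=\sum_G\ \sum_{\rho\text{ cell of }G}(T_\rho)_\#(P_G|_\rho),$$
every term gives mass zero to $F'\setminus(K\cup L)$. Indeed, either the term lives on $K\cup L$, or $F'$ meets $T_\rho(G)$ in at most a proper subflat of $T_\rho(G)$. Since $P'_{F'}(L)=0$, the relatively open set $F'\setminus K$ is $P'_{F'}$-null. It is therefore empty.

*Step 3: adjacent cells have the same affine map.* Let $k\ge1$, and let the cell $\tau$ of $F$ share a facet with $\sigma$. Denote the relative interior of this facet by $S$ and its affine hull by $W$. Let $O$ be the open half of $F'$, bounded by $T_\sigma(W)$, that misses $T_\sigma(\sigma)$.

The polyhedra from Step 2 that meet $O$ cover its closure, so they cover $T_\sigma(S)$. Finitely many proper subflats of $W$ cannot cover $S$. Hence there is a cell $\rho$ of a support $G$ such that $T_\rho(G)=F'$, the set $T_\rho(\rho)$ meets $O$, and
$$S'=\{w\in S:h(w)\in h(\rho)\}$$
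affinely spans $W$. Injectivity gives $S'\subseteq\rho$. Thus $W\subseteq G$, and $T_\rho=T_\sigma$ on $W$.

By Step 1, the affine bijection $R=T_\rho^{-1}T_\sigma:F\to G$ carries $P_F$ to $P_G$. It also fixes $W$ pointwise, so Ass. 3.1 forces $G=F$. The only cells of $F$ meeting $S$ are $\sigma$ and $\tau$. Since $T_\sigma(\sigma)$ misses $O$, we have $\rho=\tau$.

Now $R$ preserves the covariance of the normalized measure $P_F$, so it is an isometry of the associated Mahalanobis metric on $F$. As it fixes the hyperplane $W$, it is the identity or the reflection in $W$. In the second case, $T_\tau(\tau)=T_\sigma(R^{-1}\tau)$ would miss $O$. Therefore $T_\tau=T_\sigma$.

Any two cells of $F$ are joined by a chain of cells sharing facets, which completes the proof. ∎

The next lemma turns elements of $H$ into deformations. It uses a polyhedral form of McShane's (1934) extension formula.

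**Lemma B.2.** For any finite family of flats, every $\ell\in H$ extends to a CPA function $\Phi:\mathbb R^n\to\mathbb R$. Every element of $H^n$ sufficiently close to the inclusion $\mathcal Z\to\mathbb R^n$ extends to a CPA homeomorphism of $\mathbb R^n$.

*Proof.* Extend $\ell_j$ to a linear functional $\tilde\ell_j$ on $\mathbb R^{n+1}$, and choose a matrix $Q_j$ with kernel $V_j$. On $V_i$, the functional $\tilde\ell_i-\tilde\ell_j$ vanishes on the kernel of $Q_j$. So there is a constant $c$ such that
$$|\tilde\ell_i(x)-\tilde\ell_j(x)|\le c\|Q_jx\|_1\qquad\text{for all }i,j\text{ and }x\in V_i.$$
The CPA function $\min_j\{\tilde\ell_j(x)+c\|Q_jx\|_1\}$ then equals $\ell_i$ on each $V_i$. Setting $x=(z,1)$ gives $\Phi$.

Extend a basis of $H$ in this way. An element of $H^n$ near the inclusion then extends to $\mathrm{id}+u$, where $u$ is CPA with Lipschitz constant less than one. By the contraction principle, this map is a bi-Lipschitz bijection of $\mathbb R^n$. ∎

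**Proof of Theorem 3.2(a).** Let $g$ be admissible and put $h=g\circ f$. We have $f^-\circ\hat f\circ h=\mathrm{id}$ almost surely, and hence on all of $\mathcal Z$ by continuity. Thus $h$ is bi-Lipschitz on $\mathcal Z$. By Lemma B.1, there are linear maps $\tilde h_j:V_j\to\mathbb R^{m+1}$ with $\tilde h_j(z,1)=(h(z),1)$ for $z\in\mathcal Z_j$. We claim that, for $x\in V_i$ and $y\in V_j$,
$$x=y\iff\tilde h_i(x)=\tilde h_j(y). \tag{4}$$

Either side forces the last coordinates of $x$ and $y$ to agree. If they are nonzero, we rescale them to one, and (4) follows from injectivity of $h$ on $\mathcal Z$.

Otherwise, write $x=(u,0)$ and $y=(v,0)$, and take $z\in\mathcal Z_i$ and $z'\in\mathcal Z_j$. The left side says that $z+tu$ and $z'+tv$ stay at bounded distance as $t\to\infty$. The right side says the same about their images under $h$. These statements are equivalent because $h$ is bi-Lipschitz.

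By (4), each coordinate of $(\tilde h_j)_j$ belongs to $H$. Since $D=0$, (1) gives $H=E^*$. So the maps $\tilde h_j$ are restrictions of one linear map $\tilde h$ on $E$. It also gives $E=V_i+V_j$ for some $i,j$. Every vector of $E$ can thus be written as $x-y$ with $x\in V_i$ and $y\in V_j$, and (4) shows that $\tilde h$ is injective. Restricting to last coordinate one yields the required affine map on $\operatorname{aff}\mathcal Z$. ∎

We prove (c) next, because it is one of the cases of (b).

**Proof of Theorem 3.2(c).** Let $H_0\subset H$ consist of the functions with mean zero under $P$, with the inner product of $L^2(P)$. Then $\dim H_0>n$. For each support $F$, define a self-adjoint operator $M_F$ on $H_0$ by
$$\langle\phi,M_F\psi\rangle=\int\phi\psi\,dP_F .$$
These operators sum to the identity, so we may fix $F$ with $M_F\ne0$.

No support equals $\mathbb R^n$, as otherwise $\dim H=n+1$. Hence $\operatorname{rank}M_F\le\dim F+1\le n$. In particular, $M_F$ is not a multiple of the identity.

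For $\Psi\in H_0^n$ with linearly independent entries, put
$$q(\Psi)=\operatorname{tr}\Big[\Big(\int\Psi\Psi^\top dP\Big)^{-1}\int\Psi\Psi^\top dP_F\Big].$$
This is a rational function of $\Psi$. On orthonormal eigenvectors, it takes as values both the sum of the $n$ largest and the sum of the $n$ smallest eigenvalues of $M_F$. These sums differ, so $q$ is nonconstant. It therefore takes uncountably many values in every neighborhood of $\Psi_0(z)=z-\mathbb EZ$. By Lemma B.2 and a translation, every $\Psi$ near $\Psi_0$ extends to a deformation.

To a pdGMM $P'$ with mean $\bar\mu$ and invertible covariance $\bar\Sigma$, associate the finite set
$$I(P')=\Big\{\int(y-\bar\mu)^\top\bar\Sigma^{-1}(y-\bar\mu)\,dP'_{F'}(y):\ F'\text{ a support of }P'\Big\}.$$
Affinely equivalent laws have the same set. This follows from Step 1 of Lemma B.1, which does not use Ass. 3.1. For $\Psi$ near $\Psi_0$ we have $q(\Psi)\in I(\Psi_\#P)$. Each equivalence class accounts for finitely many values of $q$, so uncountably many classes occur. ∎

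**Proof of Theorem 3.2(b).** At least one inequality in (1) is strict.

*Case 1: $\dim H>\dim E$.* If $\operatorname{aff}\mathcal Z=\mathbb R^n$, apply (c). Otherwise, choose $\ell\in H\setminus E^*$ with extension $\Phi$, and a vector $v$ that is not a direction of $\operatorname{aff}\mathcal Z$. For small $t>0$, the map $h(z)=z+t\Phi(z)v$ is a deformation.

Choose an affine function $a$ that vanishes on $\mathcal Z$ and has slope one along $v$. For $z\in\mathcal Z$,
$$t\Phi(z)=a(h(z)),\qquad z=h(z)-a(h(z))\,v .$$
So both $z$ and $\Phi(z)$ are affine functions of $h(z)$, while $\Phi(z)$ is not an affine function of $z$. Hence $\dim\operatorname{aff}h(\mathcal Z)>\dim\operatorname{aff}\mathcal Z$, and the two laws are inequivalent.

*Case 2: every $V_i+V_j$ is a proper subspace of $E$.* Intersecting with $\mathbb R^n\times\{0\}$ lowers the dimension of $E$ and of each $V_i+V_j$ by exactly one. So there is a vector $(v,0)\in E$ outside every $V_i+V_j$. Choose a linear functional $\alpha$ with $\alpha(v)=1$, and set
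$$\pi(z)=z-\alpha(z)v,\qquad\tilde\pi(z,w)=(\pi(z),w),\qquad\tilde\alpha(z,w)=\alpha(z).$$
The map $\tilde\pi$ is injective on each $V_i+V_j$. Therefore the functionals $\tilde\alpha\circ(\tilde\pi|_{V_j})^{-1}$ form a compatible family for the flats $\pi(\mathcal Z_j)$. Lemma B.2 gives a CPA function $\Phi$ with $\Phi(\pi(z))=\alpha(z)$ for $z\in\mathcal Z$.

For small $t>0$, the map $u(y)=y+t\Phi(y)v$ is a CPA homeomorphism. On $\mathcal Z$, the composition $u\circ\pi$ equals the invertible linear map $L(z)=z-(1-t)\alpha(z)v$. Thus $h=u^{-1}\circ L$ is a deformation equal to $\pi$ on $\mathcal Z$. It lowers the dimension of the affine hull, so the two laws are inequivalent. ∎

**Proof of Corollary 3.3.** By Thm. 3.2(b), $D=0$. Hence $V_i+V_j=\mathbb R^{n+1}$ for some pair, and we may take $i\ne j$. This gives $k_i+k_j+2\ge n+1+\dim(V_i\cap V_j)$. A common point makes the last term positive. ∎

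### B.2 The generic threshold

In this section, $N\ge r_1\ge\dots\ge r_J\ge1$ are arbitrary, and $V_j=\operatorname{col}(B_j)$ with $B_j\in\mathbb R^{N\times r_j}$. A property holds *generically* if it holds outside the zero set of a nonzero polynomial in $B=(B_j)_j$. A pair is *transversal* if $\dim V_i=r_i$, $\dim V_j=r_j$ and $\dim(V_i\cap V_j)=s_{ij}$. Generically, all pairs are transversal.

We use the following semicontinuity argument. Suppose a pair is transversal at $B^0$. By Cramer's rule, $\ker[B_i,-B_j]$ has a basis that depends rationally on $B$ and is valid both at $B^0$ and generically. These bases describe the intersections and the equations defining $H$. A matrix of rational functions has generic rank at least its rank at any point where it is defined. So one example with the relevant pairs transversal gives a generic upper bound on $\dim H$. Likewise, it gives a generic lower bound on the dimension of a sum of intersections.

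Call a loopless multigraph $\Gamma$ on $T\subseteq[J]$ *sparse* if every $S\subseteq T$ contains at most $(r(S)-N)_+$ of its edges. Write $|\Gamma|$ for its number of edges.

**Lemma B.3.** If $\Gamma$ is sparse on $T$, then generically $\dim H((V_j)_{j\in T})\le r(T)-|\Gamma|$.

*Proof.* Form a matrix with a block of $r_j$ columns for each $j\in T$, and one row for each edge. The row of an edge $ij$ has independent indeterminates in blocks $i$ and $j$, and zeros elsewhere.

Fix $Q\subseteq T$ of size one or two, and let $t_Q=\min(N,r(Q))$. Append $t_Q$ rows with new indeterminates in the blocks of $Q$. Consider any set of rows, and let $S$ be the set of blocks it meets. If it includes an appended row, then $Q\subseteq S$. In all cases, its size is at most
$$(r(S)-N)_++\min(N,r(S))=r(S).$$
By Hall's theorem, the rows can be matched to distinct columns through nonzero entries. So a minor using all rows is a nonzero polynomial. Choose real values for which these minors are nonzero for all $Q$ at once.

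Let $C\subseteq\bigoplus_{j\in T}\mathbb R^{r_j}$ be the kernel of the edge rows. Then $\dim C=r(T)-|\Gamma|$. The rows appended for $Q$ are independent as functionals on $C$. Hence the projection of $C$ to the blocks of $Q$ has dimension at least $t_Q$.

Choose $c^1,\dots,c^N\in C$ generically. Since $t_Q\le N$, their projections to the blocks of $Q$ span a space of dimension at least $t_Q$, for every $Q$. Let the rows of $B_j$ be the $j$-th blocks of $c^1,\dots,c^N$. Then
$$\operatorname{rank}B_j=r_j,\qquad\operatorname{rank}[B_i,B_j]=\min(N,r_i+r_j),$$
so all pairs are transversal.

If an edge row has entries $a$ in block $i$ and $-a'$ in block $j$, then $B_ia=B_ja'$. Every $\ell\in H$ therefore satisfies $\ell_i(B_ia)=\ell_j(B_ja')$. This shows that $\ell\mapsto(\ell_j\circ B_j)_j$ embeds $H$ in $C$. Semicontinuity completes the proof. ∎

**Lemma B.4.** Generically, for all $j$ and all $I\subseteq[J]\setminus\{j\}$,
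$$\dim\sum_{i\in I}(V_i\cap V_j)=\min\Big(r_j,\sum_{i\in I}s_{ij}\Big).$$

*Proof.* The upper bound is immediate. For the lower bound, fix $j$, $I$ and $V_j$. Choose subspaces $U_i\subseteq V_j$ of dimensions $s_{ij}$ whose sum has the stated dimension. Let $V_i=U_i\oplus W_i$, where $W_i$ lies in a fixed complement of $V_j$ and has dimension $r_i-s_{ij}\le N-r_j$. Then $V_i\cap V_j=U_i$, and semicontinuity applies. There are finitely many choices of $j$ and $I$. ∎

**Proposition B.5.** Let $J\ge3$. Generically,
$$\dim H=\max\Big\{r([J])-s([J]),\ \ \min(N,r_1+r_2)+\sum_{j\ge3}(b_j)_+\Big\}. \tag{5}$$
This number equals $\min(N,r_1+r_2)$ if and only if (2) holds.

*Proof.* *Lower bound.* This part only uses transversality of all pairs. The first term in (5) is the number of unknowns minus the number of equations.

For the second term, the map $\ell\mapsto(\ell_1,\ell_2)$ on $H$ has rank at least $\dim(V_1+V_2)=\min(N,r_1+r_2)$. For each $j\ge3$, at least $(b_j)_+$ independent functionals on $V_j$ vanish on every $V_i\cap V_j$ with $i\ne j$. Extended by zero on the other subspaces, they give independent elements of the kernel of this map.

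*Upper bound.* Call $S\subseteq[J]$ *overloaded* if $s(S)>(r(S)-N)_+$.

*Case 1: no set is overloaded.* The multigraph with $s_{ij}$ edges between $i$ and $j$ is sparse. Lemma B.3 gives $\dim H\le r([J])-s([J])$.

*Case 2: some set is overloaded.* Let $S$ be such a set of minimum size $p$. Then $p\ge3$. Since $s(S)>0$, we also have $r_1+r_2>N$.

We first show that $[p]$ is overloaded. Every $j\in S$ has some other $i\in S$ with $s_{ij}>0$, as otherwise $S\setminus\{j\}$ would be overloaded. Raising one of the dimensions in $S$ by one therefore raises $r(S)$ by one and $s(S)$ by at least one. It also keeps every positive $s_{ij}$ positive. By such steps we can raise the dimensions in $S$ to $r_1,\dots,r_p$. Hence
$$s([p])>r([p])-N. \tag{6}$$

Next, take a sparse multigraph $\Gamma$ on $[p]$ to which no edge can be added without losing sparsity. Each pair $ij$ carries at most $s_{ij}$ edges. By (6), some pair carries fewer. Since no edge can be added to that pair, it lies in a set $Y\subseteq[p]$ containing exactly $(r(Y)-N)_+$ edges. This is less than $s(Y)$, so $Y$ is overloaded. Minimality of $p$ gives $Y=[p]$, and thus $|\Gamma|=r([p])-N$.

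Lemma B.3 now gives $\dim H(V_1,\dots,V_p)\le N$. Since $V_1+V_2=\mathbb R^N$, every compatible family on the first $p$ subspaces comes from a unique functional on $\mathbb R^N$. It remains to bound the dimension of the space of $\ell\in H$ with $\ell_1=\dots=\ell_p=0$.

Call $j$ *large* if $u_j:=2r_j-N>0$, and *small* otherwise. Suppose $j>p$ is large. Then $1,\dots,p$ are large too, and $s_{ii'}=(u_i+u_{i'})/2$ for any two large indices. With $u=\sum_{i\le p}u_i$, we get
$$r([p])-N-s([p])=\tfrac12(p-2)(N-u).$$
So (6) gives $u>N$, and
$$\sum_{i\le p}s_{ij}=\frac{u+pu_j}{2}>\frac{N+u_j}{2}=r_j.$$
By Lemma B.4, $V_j$ is spanned by its intersections with $V_1,\dots,V_p$. Therefore $\ell_j=0$ for every large $j$.

If $j>p$ is small, then $s_{ij}>0$ only for large $i$. Thus $\ell_j$ vanishes on $\sum_{i\ne j}(V_i\cap V_j)$, which has codimension $(b_j)_+$ in $V_j$ by Lemma B.4. We conclude that
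$$\dim H\le N+\sum_{j>p,\ j\text{ small}}(b_j)_+. \tag{7}$$
This proves (5).

*Equivalence with (2).* If either inequality in (2) fails, then (5) exceeds $\min(N,r_1+r_2)$.

Suppose both hold. The second gives $s_{iJ}>0$ for some $i$, so $r_1+r_2>N$. In Case 1, the first inequality gives $\dim H\le N$. In Case 2, every small $j$ satisfies
$$\frac{b_j}{r_j}=1-\sum_{i\text{ large}}\Big(1-\frac{N-r_i}{r_j}\Big)_+,$$
which is nonincreasing in $r_j$. If $j$ is small then so is $J$, and hence $b_j/r_j\le b_J/r_J\le0$. Now (7) gives $\dim H\le N$. In both cases $\dim H=N=\min(N,r_1+r_2)$. ∎

**Proof of Theorem 3.4.** In the subspace model, take $B_j=A_j$. The lift of $\mathcal Z_j$ is $\mathcal Z_j\times\mathbb R$. Lifting adds one to $\dim H$ and to the dimension of every pairwise sum. So $D$ can be computed from the subspaces $\mathcal Z_j$ themselves.

In the general model, the lift is the column space of
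$$\bar B_j=\begin{pmatrix}A_j&\mu_j\\0&1\end{pmatrix}.$$
Let $\Theta$ be a nonzero polynomial outside whose zero set all pairs are transversal and (5) holds. Choose $B^0$ with $\Theta(B^0)\ne0$ such that each $B_j^0$ has a nonzero last row. Column operations give $B_j^0=\bar B_j^0G_j$, with $\bar B_j^0$ of the displayed form and $G_j$ invertible. Then $\Theta((\bar B_jG_j)_j)$ is a nonzero polynomial in $(A_j,\mu_j)_j$. Multiplication by $G_j$ does not change column spaces, so transversality and (5) hold for almost every parameter.

In both models, Prop. B.5 now gives (3), and shows that $D=0$ exactly when (2) holds. Transversality also implies that the supports other than $\mathbb R^n$ are pairwise distinct. A mirror pair would therefore require two equal weights, so Ass. 3.1 holds almost everywhere. Thm. 3.2 completes the proof. ∎

**Proof of Corollary 3.5.** Let $r=r_1$ and $s=2r-N$. If $s<0$, then both the second inequality in (2) and the inequality $Js\ge N$ fail. If $s\ge0$, then
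$$Jr-\binom J2s-N=\tfrac12(J-2)(N-Js),\qquad b_j=\tfrac12\big(N-(2J-3)s\big)\le\tfrac12(N-Js).$$
By (3), $D=\frac12(J-2)(N-Js)_+$. This vanishes exactly when $Js\ge N$. ∎

## C Discussion on Assumptions

**Comparison with the earlier genericity assumption.** Xu et al. (2026) require, in particular, that two components of equal rank with intersecting supports have different Mahalanobis distances at some common point. Suppose $F,G$ is a mirror pair. A finite Gaussian mixture determines its distinct components and their weights (Yakowitz and Spragins, 1968). So the bijection $F\to G$ carries a component on $F$ to a component on $G$. Since it fixes $F\cap G$, their Mahalanobis distances agree on all of $F\cap G$. The assumption of Xu et al. therefore implies Ass. 3.1.

**Mirror pairs cannot be ignored.** The following is a variant of an example of Xu et al. (2026). Put standard Gaussians of weight $\frac12$ on the two axes of $\mathbb R^2$, so that $D=0$. The CPA map
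$$h(z)=\big(\min(z_1,0)+\max(z_2,0),\ \min(z_2,0)+\max(z_1,0)\big)$$
exchanges the positive half-axes. It preserves $P$ and is its own inverse on $\mathcal Z$, but it is not affine on either axis.

**The left inverse.** The proof of Thm. 3.2(a) uses $f^-$ and $\hat f$ only to show that $h=g\circ f$ is bi-Lipschitz on $\mathcal Z$. If $\mathcal Z_i\cap\mathcal Z_j\ne\emptyset$, we may take $z=z'$ in the proof of (4), and injectivity is enough. For almost every parameter, $V_i\cap V_j\ne0$ implies that the two supports meet. Under (2), the spanning pair $\mathcal Z_1,\mathcal Z_2$ meets as well. These are the only pairs for which (4) is needed. The positive halves of Thm. 3.4 and Cor. 3.5 thus hold whenever $g\circ f$ is CPA and injective on $\mathcal Z$, and $g(X)$ follows a pdGMM.
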